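\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\Il}{I_{\lambda_n}}

\begin{document}

\title{Short proofs for penalized robust logistic regression\\ in increasing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bianco, Boente and Chebi established consistency, rates of convergence and asymptotic normality for penalized $M$-estimators in logistic regression with a growing number of covariates. We prove these three theorems, each in a stronger form, without chaining, entropy integrals or peeling. All cases of the rate theorem follow from one inequality, obtained by subtracting a quadratic from the empirical process and completing a square. The same inequality gives variable selection at the rates they derive. For arbitrary rates, we show that their selection theorem needs a correction.
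\end{abstract}

\section{Introduction}

When many covariates are recorded and few are expected to matter, a penalty allows a logistic regression model to be fitted and simplified in one step. If the sample may contain outliers, it is also advisable to bound the loss. The criterion is then non-convex, which is the main obstacle to studying it when the dimension $p$ grows with the sample size $n$.

Estimators based on a bounded function of the deviance were introduced by \citet{BY} and developed by \citet{CH}. Robust penalized procedures were proposed by \citet{CS}, \citet{AR} and \citet{BBCfixed}, among others. For the last of these, \citet{BBC}, from now on BBC, treated the case $p\to\infty$. Their central result is the rate of convergence (Theorem 3.2). It takes consistency (Theorem 3.1) as an input, and leads to variable selection (Theorem 4.1) and asymptotic normality (Theorem 4.4). Their proof of the rate combines two maximal inequalities from \citet{BvdG} with a sum over dyadic shells, known as peeling. Consistency and normality rest on the entropy and chaining bounds in \citet{vdVW}.

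Other treatments of non-convex problems use comparable tools or stronger hypotheses. \citet{MBM} need sub-Gaussian gradients, and \citet{BP} consider the $\ell_1$ penalty with bounded covariates. \citet{Kuch} locates a stationary point of a twice differentiable criterion. \citet{GN} use matrix concentration for rates and generic chaining for normality. Recently, \citet{ZEI} obtained rates for global minimizers under local quadratic growth, by chaining and peeling with sub-Gaussian increments. By contrast, the rate theorem of BBC asks for only one derivative of the loss and two moments of the covariates.

Our aim is to give elementary proofs in this generality. Instead of bounding the empirical process on one shell after another, we subtract a multiple of $\|\beta-\beta_0\|^2$ and take a single supremum over $\R^p$. Contraction then replaces the loss by a linear function, and the supremum can be computed exactly. The curvature of the population risk pays for the subtracted term. The complete proof of the rate theorem consists of Lemmas \ref{lem:sym} and \ref{lem:key} and one further display. The only outside results we use, beyond elementary inequalities, are Lyapunov's central limit theorem and the count of the cells of a hyperplane arrangement.

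The devices themselves are known. Rademacher averages with a negative ``offset'' term were used for localization by \citet{LRS} for the square loss and by \citet{Vij} for other curved losses; \citet{LBW} is an earlier use of the same idea. The contraction principle is in \citet{LT}, and the version with an additive term, whose proof we repeat, is due to \citet{MZ}. Our contribution is to adapt and combine them for a bounded non-convex loss.

Section \ref{sec:prelim} sets out the estimators and the assumptions. Sections \ref{sec:rates} and \ref{sec:dist} state the results, with the four theorems numbered as in the arXiv version of BBC. Theorems \ref{th:cons}, \ref{th:rate} and \ref{th:normal} contain their counterparts in full. Theorem 4.1 of BBC is false in its stated generality (Proposition \ref{prop:counter}), so Theorem \ref{th:select} is a corrected version. All proofs are in the Appendix.

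\section{Preliminaries: The estimators}\label{sec:prelim}

For each $n$, let $z_i=(y_i,x_i)$, $1\le i\le n$, be independent copies of $z=(y,x)\in\{0,1\}\times\R^p$, where
\[
\PP(y=1\mid x)=F(t_0),\qquad t_0=x\T\beta_0,\qquad F(t)=\frac{e^t}{1+e^t}.
\]
The dimension $p\ge2$, the vector $\beta_0$ and the law of $x$ may depend on $n$. We write $P_n$ for the sample average, $P$ for the expectation over $z$ alone, and $\|\cdot\|$ for the Euclidean norm. Given $\rho:[0,\infty)\to\R$ with derivative $\psi$, put $G(t)=\int_0^t\psi(-\log s)\,ds$ and
\[
\phi(y,t)=y\rho(-\log F(t))+(1-y)\rho(-\log(1-F(t)))+G(F(t))+G(1-F(t)).
\]
Let $L_n(\beta)=P_n\phi(y,x\T\beta)$ and let $\Il\ge0$ be a penalty. The \emph{unrestricted} estimator minimizes $L_n+\Il$ over $\R^p$, and the \emph{restricted} one minimizes it over $\{\|\beta\|_1\le R\}$. Unless specified, $\hb$ is either of them, and $\hu=\hb-\beta_0$. As in the proofs of BBC, it is understood that the minimum is attained and, in the restricted case, that $\|\beta_0\|_1\le R$.

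Differentiation gives $\Psi(y,t):=\partial_t\phi(y,t)=(F(t)-y)\nu(t)$, where
\[
\nu=\psi(-\log F)\,(1-F)+\psi(-\log(1-F))\,F=\big[\rho(-\log(1-F))-\rho(-\log F)\big]'.
\]
The excess loss at $\beta_0+u$ is therefore
\begin{equation}\label{eq:f}
f_u(z):=\phi(y,t_0+x\T u)-\phi(y,t_0)=\int_{t_0}^{t_0+x\T u}(F(s)-y)\,\nu(s)\,ds .
\end{equation}
Comparing the criterion at $\hb$ and at $\beta_0$ yields
\begin{equation}\label{eq:basic}
P_nf_{\hu}\le \Il(\beta_0)-\Il(\hb).
\end{equation}

The SCAD penalty \citep{FL} and the MCP penalty \citep{Zhang} have the form $I_\lambda(\beta)=\sum_jJ(|\beta_j|)$, with $J(0)=0$ and, respectively,
\[
J'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\}\quad(a>2),\qquad\qquad J'(t)=\Big(\lambda-\frac ta\Big)_+\quad(a>0).
\]

\subsection{Assumptions}

Let the non-zero coordinates of $\beta_0$ be the first $k$, and put $m_{0,n}=\min_{j\le k}|\beta_{0,j}|$. The subscripts $\A$ and $\NA$ select the first $k$ and the last $p-k$ coordinates. With $\chi=\partial_t\Psi$, define
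\[
H=\E\,xx\T,\qquad A=\E\,\chi(y,t_0)xx\T,\qquad B=\E\,\Psi^2(y,t_0)xx\T,
\]
and define $A_\A$ and $B_\A$ likewise with $x_\A$ in place of $x$. Each matrix is assumed finite only in the statements that involve it. The smallest and largest eigenvalues are denoted by $\iota_1$ and $\iota_p$. We keep the labels of BBC. No constant below depends on $n$.

\begin{itemize}
\item[\textbf{R1}] $\rho$ is of class $C^1$, $\rho(0)=0$, and $\rho$ and $\psi$ are bounded.
\item[\textbf{R3}] \textbf{R1} holds, and $\psi'$ is continuous and bounded.
\item[\textbf{R4}] $\psi\ge0$, and $\psi>\tau_0$ on $(0,\log2)$ for some $\tau_0>0$.
\item[\textbf{R5}] \textbf{R3} holds, and $\psi''$ is continuous and bounded.
\item[\textbf{Z1}] $\E\max_{j\le p}n^{-1}\sum_ix_{ij}^2=O(1)$.
\item[\textbf{Z2}] $\iota_p(H)\le K_1$.
\item[\textbf{Z3}] $\iota_1(H)\ge\tau_1>0$.
\item[\textbf{Z4}] $\beta_0\T H\beta_0\le K_2^2$, with $K_2>0$.
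\item[\textbf{Z5}] The characteristic function of $x$ is $u\mapsto\xi(u\T\Gamma u)$, where $\Gamma$ is positive semi-definite and $\xi$ is the same for all $n$.
\item[\textbf{Z6}$'$] $\E|w\T x_\A|^6\le K_3$ for every unit vector $w\in\R^k$.
\item[\textbf{Z7}] $\iota_1(B_\A)\ge\tau_2>0$.
\item[\textbf{N1}] $m_{0,n}\sqrt{n/k}\to\infty$.
\item[\textbf{N2}] $m_{0,n}/\lambda_n\to\infty$.
\end{itemize}

\begin{remark}
Under \textbf{R1}, fix $K>0$ with $\|\psi\|_\infty\le K$ and $2\|\rho\|_\infty\le K$. Then $|\Psi|\le|\nu|\le K$. If \textbf{R4} also holds, then
\begin{equation}\label{eq:nu}
\nu\ge\tau_0F'\qquad\text{and}\qquad\int_\R\nu\le K .
\end{equation}
The first bound holds because one of $-\log F$ and $-\log(1-F)$ lies in $(0,\log 2]$, and the second is read off the primitive of $\nu$. These two functions have derivatives $F-1$ and $F$, so $\chi$ is bounded under \textbf{R3} and $\partial_t\chi$ is bounded under \textbf{R5}.
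\end{remark}

\begin{remark}
BBC assume \textbf{Z6}: $\E\|x_\A\|^6\le K_3$, which implies \textbf{Z6}$'$. Together with \textbf{Z7}, it forces $k$ to be bounded, since $k\tau_2\le\tr B_\A\le K^2K_3^{1/3}$. Assumption \textbf{Z6}$'$ allows $k\to\infty$.
\end{remark}

\section{Consistency and convergence rates}\label{sec:rates}

Let $d_n^2(\beta,\beta_0)=P[F(x\T\beta)-F(t_0)]^2$. Put $\delta_n=(p/n)\log(en/p)$ if $p\le n$, and $\delta_n=1$ otherwise.

\begin{theorem}\label{th:cons}
Assume \textbf{R1} and \textbf{R4}.
\begin{itemize}
\item[(a)] $d_n^2(\hb,\beta_0)=O_\PP(\delta_n+\Il(\beta_0))$.
\item[(b)] If $\iota_1(H)>0$ and $\|x\|_\infty\le M$ almost surely for a constant $M$, the restricted estimator satisfies $\|\hb-\beta_0\|^2=O_\PP\big((\delta_n+\Il(\beta_0))/\iota_1(H)\big)$. Under \textbf{Z3} the denominator may be dropped.
\item[(c)] If \textbf{Z3}--\textbf{Z5} hold, $p/n\to0$ and $\Il(\beta_0)\to0$, then $\|\hb-\beta_0\|=o_\PP(1)$.
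\end{itemize}
\end{theorem}

BBC have $\sqrt{p/n}$ in place of $\delta_n$. Their statement follows because $\delta_n\le2\sqrt{p/n}$. For the rates, they consider two conditions on the penalty, each required on a ball of fixed radius around $\beta_0$.
\begin{itemize}
\item[\textbf{P1}] $|I_\lambda(\beta)-I_\lambda(\beta')|\le K_0\lambda\|\beta-\beta'\|_1$ for a constant $K_0$.
\item[\textbf{P2}] $\Il(\beta_0)-\Il(\beta)\le a_n\sqrt k\,\|\beta-\beta_0\|+b_n\|\beta-\beta_0\|^2$ for some $a_n,b_n\ge0$.
\end{itemize}

\begin{theorem}\label{th:rate}
Assume \textbf{R1}, that $\|\hb-\beta_0\|=o_\PP(1)$, and that there are constants $\eta,\tau>0$ with
\begin{equation}\label{eq:growth}
Pf_u\ge\tau\|u\|^2\qquad\text{for }\|u\|\le\eta .
\end{equation}
Suppose that, for some $\eta'>0$, $\alpha_n\ge0$ and $b_n\to0$,
\begin{equation}\label{eq:pen}
\Il(\beta_0)-\Il(\beta_0+u)\le\alpha_n\|u\|+b_n\|u\|^2\qquad\text{for }\|u\|\le\eta'.
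\end{equation}
Then
\begin{equation}\label{eq:rate}
\|\hb-\beta_0\|=O_\PP\Big(\sqrt{\tr (H)/n}+\alpha_n\Big).
\end{equation}
In particular, \eqref{eq:pen} holds and $\|\hb-\beta_0\|$ has the order shown in each of the following cases:
\begin{itemize}
\item[(a)] $O_\PP(\sqrt{p\log p/n})$, under \textbf{P1}, \textbf{Z1} and $\lambda_n=O(\sqrt{\log p/n})$;
\item[(b)] $O_\PP(\sqrt{p/n})$, under \textbf{P1}, \textbf{Z2} and $\lambda_n=O(1/\sqrt n)$;
\item[(c)] under \textbf{P2} with $b_n\to0$,
\begin{itemize}
\item[(i)] $O_\PP(\sqrt{p\log p/n})$, if \textbf{Z1} holds and $a_n\sqrt k=O(\sqrt{p\log p/n})$;
\item[(ii)] $O_\PP(\sqrt{p/n})$, if \textbf{Z2} holds and $a_n\sqrt k=O(\sqrt{p/n})$.
\end{itemize}
\end{itemize}
\end{theorem}

The growth condition \eqref{eq:growth} can be checked as follows. Lemma 3.3 of BBC also requires \textbf{Z2}.

\begin{lemma}\label{lem:growth}
Under \textbf{R1}, \textbf{R4} and \textbf{Z3}--\textbf{Z5}, condition \eqref{eq:growth} holds with $\eta=1$.
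\end{lemma}

\begin{remark}\label{rem:any}
Assumption \textbf{Z1} already gives $\tr H=O(p)$. The logarithm in (a) and (c)(i) thus comes only from the size allowed for the penalty. Moreover, the proof of Theorem \ref{th:rate} applies to any consistent random vector that satisfies \eqref{eq:basic} with probability tending to one.
\end{remark}

\section{Variable selection and asymptotic normality}\label{sec:dist}

The condition that BBC place on the penalty can be written as follows: for every $C>0$ there is $K_C>0$ such that, for large $n$,
\begin{equation}\label{eq:sparse}
\Il(\beta)-\Il(\beta_\A,0)\ge K_C\lambda_n\|\beta_\NA\|\qquad\text{whenever }\|\beta-\beta_0\|\le C/\ell_n .
\end{equation}

\begin{theorem}\label{th:select}
Assume \textbf{R3}, \eqref{eq:sparse} and $\ell_n\|\hb-\beta_0\|=O_\PP(1)$. Put
\[
c_n^*=\sqrt{\tr(H)/n}+\iota_p(H)/\ell_n .
\]
If $\lambda_n/c_n^*\to\infty$, then $\PP(\hb_\NA=0)\to1$.
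\end{theorem}

\begin{corollary}\label{cor:scad}
For SCAD and MCP, condition \eqref{eq:sparse} holds whenever $\lambda_n\ell_n\to\infty$.
\end{corollary}

\begin{remark}
BBC state Theorem \ref{th:select} with $c_n=\sqrt{\iota_p(B)/n}+\iota_p(H)/\ell_n$ in place of $c_n^*$. Since $\tr H\le p\,\iota_p(H)$, we have $c_n^*=O(c_n)$ whenever $\ell_n=O(\sqrt{n/p})$ and $\iota_p(H)$ is bounded away from zero. The latter follows from \eqref{eq:growth}, because \eqref{eq:f} gives $Pf_u\le Ku\T Hu/8$. Their statement is therefore recovered for all the rates in Theorem \ref{th:rate}(a)--(c).

Their proof bounds the score in a fixed direction, whereas the direction of $\hb_\NA$ depends on the data. The next result shows that for faster $\ell_n$ the conclusions of their Theorem 4.1 and Corollary 4.2 can fail. It is not used elsewhere.
\end{remark}

\begin{proposition}\label{prop:counter}
Let $p=\lceil\log n\rceil$, $x\sim N(0,\mathrm{Id}_p)$, $\beta_0=(1,0,\dots,0)\T$ and $\ell_n=\sqrt n$. There are a function $\rho$ satisfying \textbf{R4} and \textbf{R5}, and a sequence $\lambda_n$ with $\lambda_n/c_n\to\infty$ and $\lambda_n\ell_n\to\infty$, such that the restricted SCAD estimator with $R=2$ satisfies
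\[
\ell_n\|\hb-\beta_0\|=O_\PP(1)\qquad\text{and}\qquad\limsup_n\PP(\hb_\NA=0)\le e^{-1}.
\]
\end{proposition}

We turn to the limit law. As in BBC, $\nabla\Il(b)$ denotes the gradient of $b\mapsto\Il(b,0)$, which is assumed to exist when no coordinate of $b\in\R^k$ is zero.

\begin{theorem}\label{th:normal}
Assume \textbf{R5}, \textbf{Z6}$'$, \textbf{Z7}, \textbf{N1} and $k^2/n\to0$. Suppose that the unrestricted estimator satisfies $\PP(\hb_\NA=0)\to1$, $\|\hb-\beta_0\|=O_\PP(\sqrt{k/n})$ and $\sqrt n\,\|\nabla\Il(\hb_\A)\|=o_\PP(1)$. Then, for any unit vectors $v=v_n\in\R^k$,
\begin{equation}\label{eq:clt}
\sqrt n\,(v\T B_\A v)^{-1/2}\,v\T A_\A(\hb_\A-\beta_{0,\A})\overset{D}{\longrightarrow}N(0,1).
\end{equation}
\end{theorem}

Combining the four theorems gives the oracle property under conditions on the model and on $\lambda_n$ alone. In particular, this property survives the correction to Theorem \ref{th:select}.

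\begin{corollary}\label{cor:oracle}
Assume \textbf{R4}, \textbf{R5}, \textbf{Z2}--\textbf{Z5}, \textbf{Z6}$'$, \textbf{Z7}, \textbf{N2}, $k\ge1$ and $\lambda_n\sqrt{n/p}\to\infty$. Then the unrestricted SCAD or MCP estimator satisfies $\PP(\hb_\NA=0)\to1$, $\|\hb-\beta_0\|=O_\PP(\sqrt{k/n})$ and \eqref{eq:clt}.
\end{corollary}

\appendix
\numberwithin{equation}{section}
\section{Appendix}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the sample. All the processes we maximize are continuous in $u$, so their suprema are measurable.

\subsection{Proofs for Section \ref{sec:rates}}

Theorem \ref{th:rate} uses only the first two lemmas.

\begin{lemma}\label{lem:sym}
Let $g_u$ and $h_u$, $u\in\R^p$, be $P$-integrable functions with $g_0=h_0=0$. Then
\[
\E\sup_u\big\{(P-P_n)g_u-(P+P_n)h_u\big\}\le\frac2n\,\E\sup_u\sum_{i=1}^n\big\{\varepsilon_ig_u(z_i)-h_u(z_i)\big\}.
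\]
\end{lemma}

\begin{proof}
Let $(z_i')$ be an independent copy of the sample. By Jensen's inequality, the left side is at most
\[
\frac1n\,\E\sup_u\sum_{i}\big\{[g_u(z_i')-g_u(z_i)]-[h_u(z_i')+h_u(z_i)]\big\}.
\]
Exchanging $z_i$ and $z_i'$ preserves the joint law and the second bracket, and changes the sign of the first. We may therefore multiply the first bracket by $\varepsilon_i$. Now maximize the primed and the unprimed terms separately. The two suprema have the same law.
\end{proof}

\begin{lemma}\label{lem:key}
Let $g_u(z)=\gamma(z,x\T u)$, where $\gamma(z,\cdot)$ is $\kappa$-Lipschitz and vanishes at $0$. For every $\theta>0$,
\[
\E\sup_{u\in\R^p}\big\{(P-P_n)g_u-\theta\|u\|^2\big\}\le\frac{\kappa^2\tr H}{\theta n}.
\]
\end{lemma}

\begin{proof}
Put $a_i(u)=2g_u(z_i)/n$ and $l_i(u)=2\kappa x_i\T u/n$, so that $|a_i(u)-a_i(w)|\le|l_i(u)-l_i(w)|$. Lemma \ref{lem:sym}, with the constant functions $h_u=\theta\|u\|^2/2$, bounds the left side by $\E\sup_u\{\sum_i\varepsilon_ia_i(u)-\theta\|u\|^2\}$.

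We replace $a_i$ by $l_i$, one index at a time. Fix everything except $\varepsilon_i$, and let $c(u)$ be the sum of all the other terms. Then
\begin{align*}
\E_{\varepsilon_i}\sup_u\{c(u)+\varepsilon_ia_i(u)\}&=\tfrac12\sup_{u,w}\{c(u)+c(w)+a_i(u)-a_i(w)\}\\
&\le\tfrac12\sup_{u,w}\{c(u)+c(w)+|l_i(u)-l_i(w)|\}=\E_{\varepsilon_i}\sup_u\{c(u)+\varepsilon_il_i(u)\},
\end{align*}
because the absolute value can be dropped by symmetry in $u$ and $w$. After $n$ replacements, we complete the square:
\[
\E\sup_u\Big\{\frac{2\kappa}n\sum_i\varepsilon_ix_i\T u-\theta\|u\|^2\Big\}=\frac{\kappa^2}{\theta n^2}\,\E\Big\|\sum_i\varepsilon_ix_i\Big\|^2=\frac{\kappa^2\tr H}{\theta n}.\qedhere
\]
\end{proof}

The next two lemmas serve for consistency. Both use the property $|F''|\le F'$, exploited in logistic regression by \citet{Bach}. It gives $F'(s)\ge F'(t_0)e^{-|s-t_0|}$ and, after integration,
\begin{equation}\label{eq:logistic}
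|F(s)-F(t_0)|\ge\tfrac12F'(t_0)\min(1,|s-t_0|).
\end{equation}
By \eqref{eq:f}, the conditional excess risk is
\[
D_u(x):=\E[f_u\mid x]=\int_{t_0}^{t_0+x\T u}(F(s)-F(t_0))\,\nu(s)\,ds .
\]
Part (a) below is the computation of \citet{BY} used by BBC. Part (b) is a small-ball argument in the sense of \citet{Men}, and replaces the analysis of bivariate elliptical laws in BBC.

\begin{lemma}\label{lem:pop}
(a) Under \textbf{R1} and \textbf{R4}, $Pf_u\ge\frac12\tau_0\,d_n^2(\beta_0+u,\beta_0)$.

(b) Under \textbf{Z3}--\textbf{Z5}, there is $c>0$ such that $d_n^2(\beta_0+u,\beta_0)\ge c\min(1,\|u\|^2)$ for all $u$ and $n$.
\end{lemma}

\begin{proof}
(a) Insert $\nu\ge\tau_0F'$ in the formula for $D_u$ and integrate.

(b) By \textbf{Z5}, $x\T u$ is distributed as $(u\T\Gamma u)^{1/2}V$, where $V$ has characteristic function $t\mapsto\xi(t^2)$. Hence, for $u\ne0$, the variable $x\T u/(u\T Hu)^{1/2}$ has the law of $V/(\E V^2)^{1/2}$. This law depends on neither $u$ nor $n$, and it is not the point mass at $0$. By \textbf{Z3}, there are thus constants $c_1,c_2\in(0,1)$ with $\PP(|x\T u|\ge c_1\|u\|)\ge2c_2$. By \textbf{Z4} and Chebyshev's inequality, $\PP(|t_0|>T)\le c_2$ for $T=K_2/\sqrt{c_2}$. With probability at least $c_2$, therefore, both $|x\T u|\ge c_1\|u\|$ and $|t_0|\le T$. Now \eqref{eq:logistic} gives the claim with $c=c_2c_1^2F'(T)^2/4$.
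\end{proof}

Theorem \ref{th:cons}(a) assumes no moments of $x$, so we replace contraction by counting. The offset leads to a bound of order $p/n$ up to a logarithm, which is why a single discretization is enough.

\begin{lemma}\label{lem:fast}
Under \textbf{R1} and \textbf{R4}, if $p\le n$, then $\E\sup_u\{Pf_u-3P_nf_u\}\le106K\delta_n$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:sym}, with $g_u=2f_u$ and $h_u=f_u$, bounds the left side by $(2/n)\,\E\sup_u\sum_iW_i(u)$, where $W_i(u)=(2\varepsilon_i-1)f_u(z_i)$.

We first bound the second moment of $f_u$ by its mean, which is the Bernstein condition of \citet{BM}. Put $t=t_0+x\T u$ and $\Lambda(s)=\int_{t_0}^s\nu$. By \eqref{eq:nu}, $|f_u|\le K$, $0\le D_u\le K$ and $|\Lambda(s)|\le K\min(1,|s-t_0|)$. Thus \eqref{eq:logistic} gives $F'(t_0)|\Lambda(s)|\le2K|F(s)-F(t_0)|$, and so
\[
F'(t_0)\Lambda(t)^2=2\int_{t_0}^tF'(t_0)\Lambda(s)\nu(s)\,ds\le4KD_u .
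\]
Since $f_u=D_u-(y-F(t_0))\Lambda(t)$, we obtain $\E[f_u^2\mid x]=D_u^2+F'(t_0)\Lambda(t)^2\le5KD_u$.

From now on, condition on $x_1,\dots,x_n$. The $W_i(u)$ are independent, with $|W_i(u)|\le3K$, $\E W_i(u)=-D_u(x_i)$ and $\E W_i(u)^2\le25KD_u(x_i)$. As $e^w\le1+w+w^2$ for $|w|\le1$, we get $\E\exp\{W_i(u)/(25K)\}\le1$. For any fixed $u_1,\dots,u_N$, Jensen's inequality then gives
\begin{equation}\label{eq:finite}
\E\max_{l\le N}\sum_iW_i(u_l)\le25K\log\sum_{l\le N}\E\exp\Big\{\frac1{25K}\sum_iW_i(u_l)\Big\}\le25K\log N .
\end{equation}

Let $m=\lceil n/p\rceil\le 2n/p$. Choose $s_1<\dots<s_m$ that cut $\R$ into intervals on each of which $\nu$ has integral at most $K/m$. Group the vectors $u$ according to which of the $nm$ inequalities $x_i\T(\beta_0+u)>s_j$ they satisfy. The groups depend only on the $x_i$. Within a group, \eqref{eq:f} shows that $\sum_iW_i(u)$ varies by at most $3Kn/m\le3Kp$.

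Choose one representative from each of the $N$ groups. After the $s_j$ are raised slightly, the representatives lie in distinct open cells of an arrangement of at most $nm$ hyperplanes. Now $M$ hyperplanes cut $\R^p$ into at most $\sum_{j\le p}\binom Mj$ open cells \citep[Section 6.1]{Mat}, and this sum is at most $(eM/p)^p$ for $M\ge p$. Hence $N\le(enm/p)^p\le(en/p)^{2p}$. By \eqref{eq:finite},
\[
\E\sup_u\sum_iW_i(u)\le50Kp\log(en/p)+3Kp\le53Kn\delta_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
(a) If $p>n$, use $d_n\le1$. Otherwise, let $S\ge0$ be the supremum in Lemma \ref{lem:fast}, so that $S=O_\PP(\delta_n)$ by Markov's inequality. By Lemma \ref{lem:pop}(a) and \eqref{eq:basic},
\[
\tfrac12\tau_0\,d_n^2(\hb,\beta_0)\le Pf_{\hu}\le S+3P_nf_{\hu}\le S+3\Il(\beta_0).
\]

(b) Both $x\T\hb$ and $t_0$ lie in $[-MR,MR]$. As in BBC, the mean value theorem gives $d_n^2(\hb,\beta_0)\ge F'(MR)^2\iota_1(H)\|\hu\|^2$, and (a) applies.

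(c) By (a) and Lemma \ref{lem:pop}(b), $\min(1,\|\hu\|^2)=o_\PP(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Let $S=\sup_u\{(P-P_n)f_u-\frac\tau4\|u\|^2\}\ge0$. Since $|\Psi|\le K$, Lemma \ref{lem:key} gives $\E S\le4K^2\tr(H)/(\tau n)$. Take $n$ so large that $b_n\le\tau/4$. With probability tending to one, $\|\hu\|\le\min(\eta,\eta')$, and then \eqref{eq:growth}, \eqref{eq:basic} and \eqref{eq:pen} give
\[
\tau\|\hu\|^2\le(P-P_n)f_{\hu}+P_nf_{\hu}\le S+\frac\tau2\|\hu\|^2+\alpha_n\|\hu\|\le S+\frac{3\tau}4\|\hu\|^2+\frac{\alpha_n^2}\tau .
\]
Thus $\|\hu\|^2\le4S/\tau+4\alpha_n^2/\tau^2$, and \eqref{eq:rate} follows from Markov's inequality.

For (a)--(c), note that each of \textbf{Z1} and \textbf{Z2} gives $\tr H=O(p)$. Under \textbf{P1}, take $\alpha_n=K_0\lambda_n\sqrt p$ and $b_n=0$. Under \textbf{P2}, take $\alpha_n=a_n\sqrt k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
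Combine the two parts of Lemma \ref{lem:pop}.
\end{proof}

\subsection{Proofs for Section \ref{sec:dist}}

\begin{proof}[Proof of Theorem \ref{th:select}]
Fix $C>0$, and put $r=C/\ell_n$ and $U_n=\sup_{\|u\|\le r}\|\nabla L_n(\beta_0+u)\|$. We claim that $\E U_n=O(c_n^*)$.

Since $\Psi$ and $\chi$ are bounded, $|\Psi(y,t_0+s)-\Psi(y,t_0)|\le C_0\min(1,|s|)$ for a constant $C_0$. The function $q(s)=|s|\min(1,r|s|)$ increases with $|s|$, so $|s|\min(1,r|s'|)\le q(s)+q(s')$. Apply this with $s=x\T w$, for a unit vector $w$, and $s'=x\T u/r$. We get
\[
U_n\le\|\nabla L_n(\beta_0)\|+2C_0\sup_{\|w\|\le1}P_nq(x\T w).
\]
The vector $\nabla L_n(\beta_0)$ is an average of independent centered terms, so $\E\|\nabla L_n(\beta_0)\|^2\le K^2\tr(H)/n$. Also, $q$ is $2$-Lipschitz and $q(s)\le rs^2$. Lemma \ref{lem:key}, applied to $-q$, gives
\[
\E\sup_{\|w\|\le1}P_nq(x\T w)\le r\iota_p(H)+\inf_{\theta>0}\Big\{\theta+\frac{4\tr H}{\theta n}\Big\}=r\iota_p(H)+4\sqrt{\tr(H)/n},
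\]
and the claim follows.

As in \citet{FL} and BBC, compare $\hb$ with $(\hb_\A,0)$, which is also feasible. If $\|\hu\|\le r$ and $n$ is large,
\[
K_C\lambda_n\|\hb_\NA\|\le\Il(\hb)-\Il(\hb_\A,0)\le L_n(\hb_\A,0)-L_n(\hb)\le U_n\|\hb_\NA\|.
\]
Hence $\PP(\hb_\NA\ne0)\le\PP(\ell_n\|\hu\|>C)+\E U_n/(K_C\lambda_n)$. Let $n\to\infty$ and then $C\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scad}]
Both penalties satisfy $J(t)\ge\lambda_nt/2$ for $0\le t\le\min(1,a)\lambda_n$, and this range contains $[0,C/\ell_n]$ for large $n$. Since $\|\beta_\NA\|_1\ge\|\beta_\NA\|$, condition \eqref{eq:sparse} holds with $K_C=1/2$.
\end{proof}

We record one more property of SCAD and MCP. The function $J$ is constant on $[a\lambda_n,\infty)$ and satisfies $0\le J\le a\lambda_n^2$. If $m_{0,n}\ge2a\lambda_n$, then $J(|\beta_{0,j}+u_j|)<J(|\beta_{0,j}|)$ is possible only when $|u_j|>m_{0,n}/2$. Consequently,
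\begin{equation}\label{eq:flat}
\Il(\beta_0)\le ak\lambda_n^2\qquad\text{and}\qquad\Il(\beta_0)-\Il(\beta_0+u)\le\frac{4a\lambda_n^2}{m_{0,n}^2}\|u\|^2 .
\end{equation}
Under \textbf{N2}, condition \eqref{eq:pen} therefore holds for large $n$ with $\alpha_n=0$.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $\rho(t)=\kappa(1-e^{-t})$, so that $\nu=2\kappa F'$. The matrix $A=2\kappa\,\E F'(t_0)^2xx\T$ is diagonal, and we fix $\kappa$, independently of $n$, so that all $A_{jj}\ge2$. Let $\sigma^2=\E\Psi^2(y,t_0)$. Define $\omega_n$ by $\PP(|\zeta|>\omega_n)=1/p$, where $\zeta\sim N(0,1)$, and put $\lambda_n=\sigma\omega_n/\sqrt n$. Then $\omega_n\to\infty$, $\lambda_n\to0$ and $c_n=O(n^{-1/2})$, so $\lambda_n$ has the required properties.

By \eqref{eq:flat}, Theorems \ref{th:cons}(c) and \ref{th:rate} and Lemma \ref{lem:growth}, $\|\hu\|=O_\PP(\sqrt{p/n})$. We may thus work on the event that $\|\hb\|_1<2$ and $\hb_1>a\lambda_n$, whose probability tends to one. The Frobenius norm of $\nabla^2L_n(\beta_0)-A$ is $O_\PP(p/\sqrt n)$, and $P_n\|x\|^3=O_\PP(p^{3/2})$. Taylor's formula therefore gives
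\[
\|\nabla L_n(\hb)-\nabla L_n(\beta_0)-A\hu\|=O_\PP(p^3/n).
\]
As $\partial_1L_n(\hb)=0$, it follows that $\hu_1=O_\PP(n^{-1/2})$. Given $(y_i,x_{i1})_{i\le n}$, the other coordinates of $\sqrt n\,\nabla L_n(\beta_0)$ are independent centered normal variables with variance $P_n\Psi^2(y,t_0)=\sigma^2+O_\PP(n^{-1/2})$. Hence, with independent standard normal $\zeta_j$,
\[
\partial_jL_n(\hb)=\sigma\zeta_j/\sqrt n+A_{jj}\hu_j+r_j\quad(j\ge2),\qquad\|r\|=O_\PP(p^3/n).
\]

If $j\ge2$ and $\hu_j\ne0$, then $\operatorname{sign}(\hu_j)\,\partial_jL_n(\hb)=-J'(|\hu_j|)\le|\hu_j|-\lambda_n$. Since $A_{jj}\ge2$, in all cases
\[
|\hu_j|\le\sigma(|\zeta_j|-\omega_n)_+/\sqrt n+|r_j|\qquad(j\ge2).
\]
The bound $\PP(|\zeta|>\omega_n+s)\le e^{-s^2/2}/p$ for $s\ge0$ gives $\E(|\zeta|-\omega_n)_+^2\le2/p$. Summing over $j$, we find $\sqrt n\,\|\hu\|=O_\PP(1)$.

Finally, $\hb_\NA=0$ requires $|\partial_jL_n(\hb)|\le\lambda_n$ for all $j\ge2$, and hence $\max_{j\ge2}|\zeta_j|\le\omega_n+\sqrt n\,\|r\|/\sigma$. Now $\sqrt n\,\|r\|=o_\PP(p^{-2})$, and the density of $|\zeta|$ is less than $1$. So this event has probability at most $(1-p^{-1}+p^{-2})^{p-1}+o(1)$, which tends to $e^{-1}$.
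\end{proof}

The next proof is the classical Taylor argument; see \citet{FP} and \citet{Kuch} for versions in growing dimension. We expand at $\beta_0$ and dominate the remainder by a single matrix, so no uniform law for the Hessian is needed.

\begin{proof}[Proof of Theorem \ref{th:normal}]
Put $w=v\T x_\A$. By the hypotheses on $\hb$ and \textbf{N1}, with probability tending to one, $\hb_\NA=0$ and no coordinate of $\hb_\A$ is zero. On that event the first-order condition gives
\[
P_n[\Psi(y,t_0+x_\A\T\hu_\A)\,w]=-v\T\nabla\Il(\hb_\A)=o_\PP(n^{-1/2}).
\]
By Taylor's formula, the left side differs from $P_n[\Psi(y,t_0)w]+v\T A_\A\hu_\A$ by at most
\[
\|e_n\|\,\|\hu\|+\|\partial_t\chi\|_\infty\|M_n\|_{\rm op}\|\hu\|^2,\quad\text{where}\quad e_n=(P_n-P)[\chi(y,t_0)\,w\,x_\A],\quad M_n=P_n[\,|w|\,x_\A x_\A\T].
\]
By H\"older's inequality and \textbf{Z6}$'$, $\|\E M_n\|_{\rm op}\le K_3^{1/2}$, and the entries of $e_n$ and $M_n$ have variance $O(1/n)$, uniformly. Summing over the entries gives $\|e_n\|=O_\PP(\sqrt{k/n})$ and $\|M_n\|_{\rm op}\le K_3^{1/2}+O_\PP(k/\sqrt n)=O_\PP(1)$. The difference is thus $O_\PP(k/n)=o_\PP(n^{-1/2})$, and
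\[
\sqrt n\,v\T A_\A\hu_\A=-\sqrt n\,P_n[\Psi(y,t_0)w]+o_\PP(1).
\]
The variable $\Psi(y,t_0)w$ is centered, has variance $v\T B_\A v\ge\tau_2$, and has third absolute moment at most $K^3K_3^{1/2}$. Lyapunov's central limit theorem gives \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
By \textbf{Z3} and \textbf{Z4}, $km_{0,n}^2\le\|\beta_0\|^2\le K_2^2/\tau_1$. Hence $k\lambda_n^2\to0$ by \textbf{N2}, and $kp/n=o(k\lambda_n^2)\to0$. In view of \eqref{eq:flat}, Theorem \ref{th:cons}(c), Lemma \ref{lem:growth} and Theorem \ref{th:rate} give $\|\hu\|=O_\PP(\sqrt{p/n})$. Theorem \ref{th:select} and Corollary \ref{cor:scad}, with $\ell_n=\sqrt{n/p}$, then give $\PP(\hb_\NA=0)\to1$.

When $\hb_\NA=0$, the vector $\hb_\A$ satisfies \eqref{eq:basic} in the model with covariates $x_\A$. By Remark \ref{rem:any}, $\|\hu\|=O_\PP(\sqrt{k/n})$. Since $\sqrt{k/n}=o(\lambda_n)$ and $\lambda_n=o(m_{0,n})$, assumption \textbf{N1} holds and $\nabla\Il(\hb_\A)=0$ with probability tending to one. Finally $k^2/n\le kp/n\to0$, so Theorem \ref{th:normal} applies.
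\end{proof}

\end{document}
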